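\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}

\title{Combining the Rayleigh--Ritz and refined projections\\ accelerates restarted eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies restarted projection methods, in exact arithmetic, for a simple smallest eigenvalue of a Hermitian matrix with relative gap $\gamma$. If the Lanczos method of fixed dimension is always restarted with the Ritz vector, or always with the refined vector, its worst-case convergence rate per restart is $O(\gamma)$. We prove that one fixed, matrix-independent schedule for choosing between the two vectors does better. It converges from every start that is not orthogonal to the eigenvector, and for all sufficiently small $\gamma$ its asymptotic rate is at least $\frac{\gamma}{12}\exp\big(\frac14\sqrt{\ln(1/\gamma)}\big)$. If both vectors are kept and the refined residual is added to the subspace, the rate is at least $\sqrt\gamma/2$ per step, once the Ritz value error and the refined residual are small compared with the gap.
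\end{abstract}

\section{Introduction}
A projection method for a large eigenvalue problem builds a subspace and extracts an approximate eigenpair from it. Storage is limited, so the subspace must eventually be discarded and rebuilt from one or a few extracted vectors. Such restarting is expensive. For a Hermitian matrix with relative gap $\gamma$, the unrestarted Lanczos method has convergence rate of order $\sqrt\gamma$ \cite{saad}, whereas restarting with the Ritz vector can reduce the rate to order $\gamma$. Here a rate $r$ means that the error decays like $e^{-rj}$ in the number $j$ of steps or restarts.

The refined projection \cite{jia97} keeps the Ritz value and replaces the Ritz vector by the unit vector of least residual norm. It converges in situations where the Ritz vector may not \cite{js}. The least squares and line search (LLS) method \cite{ravi,rs} approximates the refined vector without a singular value problem.

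Jia \cite{jia04} and Ravibabu \cite{ravi} compare the Ritz and refined residual norms on a single subspace. The latter paper aims to decide which projection is superior, and suggests that a combination of the two might give an efficient eigensolver. The underlying question is whether the choice of projection can change the speed of the whole iteration.

This paper answers that question for a simple smallest eigenvalue of a Hermitian matrix, in exact arithmetic. In the worst case neither projection is superior, but they accelerate each other.
\begin{itemize}
\item Restarting a Lanczos method of dimension $k$ with either vector alone can give a rate of at most $9(k-1)^2\gamma$ on an open set of starts, for any $\gamma\le1/2$ (Theorem \ref{alone}).
\item Restarting with one vector, chosen by a fixed schedule, converges from every start not orthogonal to the eigenvector. For $\gamma$ below an absolute constant, the asymptotic rate is at least $\frac{\gamma}{12}\exp\big(\frac14\sqrt{\ln(1/\gamma)}\big)$ (Theorem \ref{switch}). For fixed $k$, the gain exceeds every power of $\ln(1/\gamma)$ as $\gamma\to0$, although it is smaller than every power of $1/\gamma$.
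\item Keeping both vectors and adding the refined residual gives the rate $\sqrt\gamma/2$, whatever else the subspace contains. This holds once the Ritz value error is at most half the gap and the refined residual at most one eighth of it (Theorem \ref{both}).
\end{itemize}
The second statement is the main result. The method in it uses no momentum, no prescribed shifts and no information about the spectrum. The same schedule gives a global, nonasymptotic $o(\kappa)$ iteration bound for positive definite linear systems of condition number $\kappa$ (Theorem \ref{linear}).

Section 2 defines the methods. Section 3 compares them over a single cycle, and Section 4 analyzes the schedule. Section 5 proves the results for eigenvalue problems. Section 6 comments on implementation, and Section 7 relates the results to earlier work.

\section{Rayleigh--Ritz, refined and restarted methods}
Let $A$ be Hermitian with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_{\max}$, and let $x$ be a unit eigenvector for $\lambda_1$. Put
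\[
\gamma=\frac{\lambda_2-\lambda_1}{\lambda_{\max}-\lambda_1},\qquad \rho(v)=\frac{v^*Av}{v^*v}.
\]
For a subspace $\mathcal V$, let $\theta$ be the smallest Ritz value and $y$ a corresponding unit Ritz vector. A refined vector $u$ minimizes $\|(A-\theta I)u\|$ over the unit vectors of $\mathcal V$, and $\sigma$ denotes the minimum. The least squares vector $m$ of the LLS method minimizes $K=\|(A-\theta I)m\|^2$ over $m\in\mathcal V$ with $y^*m=1$. The optimality conditions are
\begin{equation}\label{opt}
(A-\theta I)y\perp\mathcal V,\qquad (A-\theta I)^2u-\sigma^2u\perp\mathcal V,\qquad (A-\theta I)^2m-Ky\perp\mathcal V.
\end{equation}

Fix $k\ge2$ and write $s=k-1$. A \emph{cycle} of the restarted Lanczos method takes a unit vector $v_j$ and forms $\mathcal V=\operatorname{span}\{v_j,Av_j,\dots,A^sv_j\}$. A \emph{Ritz cycle} returns $v_{j+1}=y$, and a \emph{refined cycle} returns $v_{j+1}=u$. All our statements about refined cycles also hold if they return $m/\|m\|$, and the proofs cover both versions.

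\begin{defn}\label{schedule}
For $i\ge1$, let $2^{b(i)}$ be the largest power of two dividing $i$. Put $n_b=\lceil 2^b/(b+1)^2\rceil$. Stage $i$ consists of $n_{b(i)}$ refined cycles followed by one Ritz cycle. The \emph{switching schedule} performs the stages $1,2,3,\dots$ in order.
\end{defn}

Thus the two projections mostly alternate, with occasional longer runs of refined cycles. At most $N/2^b$ integers $i\le N$ have $b(i)=b$. Hence the number of cycles in the first $N$ stages is at most
\begin{equation}\label{count}
2N+N\sum_{b\ge0}(b+1)^{-2}<4N.
\end{equation}

All these methods are invariant under real shifts and positive scalings of $A$. In the lemmas and proofs we therefore assume
\[
\lambda_1=0,\qquad \lambda_2=\gamma,\qquad \lambda_{\max}=1 .
\]

\section{Comparison of residual norms}
We first treat the linear problem that governs both cycles near convergence. Let $B$ be Hermitian with spectrum in $[1/\kappa,1]$. For a vector $e$, let $\nu$ be the spectral measure of $B$ associated with $Be$. Define
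\[
f(e)=e^*Be=\int\frac{d\nu}{\lambda},\qquad g(e)=\|Be\|^2=\int d\nu,\qquad h(e)=\int\lambda\,d\nu .
\]
Then $f/\kappa\le g\le f$. Put $W(e)=\operatorname{span}\{Be,\dots,B^se\}$. Let $R(e)$ and $F(e)$ minimize $f$ and $g$, respectively, over $e+W(e)$. If $e$ is the error in a linear system with matrix $B$, these are the errors after $s$ conjugate gradient steps and after $s$ minimal residual steps. We call $R$ and $F$ the \emph{linear} Ritz and refined cycles.

Call $e$ \emph{degenerate} if $\nu$ has at most $s$ support points. In that case $R(e)=F(e)=0$. Otherwise
\[
R(e)=P_s(B)e,\qquad F(e)=Q_s(B)e,
\]
where $P_i$ and $Q_i$ are the orthogonal polynomials of degree $i$ for $d\nu$ and $\lambda\,d\nu$, normalized to equal $1$ at zero. Their zeros lie in $[1/\kappa,1]$. So the polynomial applied by either cycle has the form
\[
p(\lambda)=\prod_{i=1}^s(1-\alpha_i\lambda),\qquad 1\le\alpha_i\le\kappa .
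\]
We call the $\alpha_i$ the \emph{steps} of the cycle and $t(p)=\sum_i\alpha_i=-p'(0)$ its \emph{time}. The following lemma collects what we need about one cycle. Its ingredients are classical \cite{hs}; the second inequality in (c) follows the argument of \cite{vl}.

\begin{lem}\label{cycle}
Let $e$ be nondegenerate.
\begin{itemize}
\item[(a)] If $e'$ results from a linear cycle of either kind with time $t$, then $f(e')\le f(e)/(1+t/\kappa)$.
\item[(b)] The time of the linear Ritz cycle is at least $g(e)/h(e)$.
\item[(c)] If $e'=F(e)$ and $e''=F(e')$, then $g(e)-g(e')\ge h(e)$ and $g(e)-g(e')\ge g(e')-g(e'')$.
\end{itemize}
\end{lem}
\begin{proof}
By orthogonality, every polynomial $q$ of degree at most $i$ satisfies
\begin{equation}\label{repro}
\int Q_iq\,d\nu=q(0)\int Q_i^2\,d\nu .
\end{equation}
For the refined cycle, use $1-Q_s^2\ge2Q_s(1-Q_s)$ and apply \eqref{repro} with $q=(1-Q_s)/\lambda$. This gives
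\[
f(e)-f(e')\ge2t\,g(e')\ge 2t\,f(e')/\kappa,
\]
which implies (a).

For the Ritz cycle, put $f_i=\int P_i^2\lambda^{-1}d\nu=\int P_i\lambda^{-1}d\nu$. For $i<s$, the polynomial $(P_i-P_{i+1})/\lambda$ has degree $i$ and is orthogonal to all lower degrees with respect to $\lambda\,d\nu$. It therefore equals $d_iQ_i$, where $d_i=t(P_{i+1})-t(P_i)$. Hence
\[
f_i-f_{i+1}=d_i\int Q_i^2\,d\nu .
\]
The left side is nonnegative, so $d_i\ge0$. Moreover $\int Q_i^2d\nu\ge\kappa^{-1}\int Q_i^2\lambda^{-1}d\nu\ge f_s/\kappa$. Summing over $i$ proves (a). Also $t(P_s)\ge t(P_1)=g(e)/h(e)$, which is (b).

For (c), optimality gives $g(e')\le\int(1-\lambda)^2d\nu\le g(e)-h(e)$. Write $e''=q(B)e'$ with $q$ real, $q(0)=1$ and $\deg q\le s$. By \eqref{repro} and the Cauchy--Schwarz inequality,
\[
g(e')=\int Q_sq\,d\nu\le\sqrt{g(e)g(e'')}\le\tfrac12\big(g(e)+g(e'')\big).\qedhere
\]
\end{proof}

\subsection{Comparison of the restart vectors}
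We return to the eigenvalue problem. The next lemma shows that a refined cycle never increases the angle to the wanted eigenvector, however large that angle is.

\begin{lem}\label{angle}
Let a cycle start from a unit vector $v$ with $x^*v\ne0$. Then
\[
|x^*y|\ge(1+\theta)|x^*v|,\qquad |x^*u|\ge|x^*v|,\qquad |x^*m|/\|m\|\ge|x^*v| .
\]
\end{lem}
\begin{proof}
If $\mathcal V$ is invariant, it contains $x$. Then $\theta=0$ and all three vectors are multiples of $x$. Otherwise the spectral measure $\mu$ of $A-\theta I$ associated with $v$ has more than $k$ support points. Let $\pi_0=1,\pi_1,\dots,\pi_k$ be its orthonormal polynomials, signed to be positive near $-\infty$.

The smallest zero of $\pi_k$ is $0$, and by interlacing the zeros of $\pi_i$ are positive for $i<k$. Thus $\pi_0,\dots,\pi_s$ are positive and nonincreasing on $(-\infty,0]$. For $0\le i\le s$, put $\phi_i(z)=\sum_{l\le i}\pi_l(0)\pi_l(z)$. Since $\phi_i(0)\ge1$,
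\begin{equation}\label{kernel}
\phi_i(-\theta)\ge\phi_i(0)\ge\sqrt{\phi_i(0)}=\|\phi_i\|_\mu .
\end{equation}
The Christoffel--Darboux formula gives, with some $a_i>0$,
\begin{equation}\label{cd}
z\phi_i(z)=a_i\big(\pi_{i+1}(0)\pi_i(z)-\pi_i(0)\pi_{i+1}(z)\big).
\end{equation}
In particular, $z\phi_s$ is a multiple of $\pi_k$. So $y$ is a multiple of $\phi_s(A-\theta I)v$, and the zeros of $\phi_s$ lie in $(0,1]$. Therefore $\phi_s(-\theta)\ge(1+\theta)\phi_s(0)$, and the first inequality follows from \eqref{kernel}.

Consider the positive definite matrices
\[
M_{il}=\int z^2\phi_i\phi_l\,d\mu,\qquad N_{il}=\int\phi_i\phi_l\,d\mu=\phi_{\min(i,l)}(0)>0 .
\]
By \eqref{cd}, $M$ is tridiagonal with $M_{i,i+1}=-a_ia_{i+1}\pi_i(0)\pi_{i+2}(0)\le0$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence every entry of $M^{-1}N$ is positive.

Use the basis $\phi_i(A-\theta I)v$ of $\mathcal V$. The coefficient vector of $u$ is an eigenvector for the largest eigenvalue of $M^{-1}N$. By Perron's theorem it is a multiple of a positive vector. By \eqref{opt}, the coefficient vector of $m$ is a multiple of the last column of $M^{-1}N$, which is also positive. Finally, for $q=\sum c_i\phi_i$ with all $c_i>0$, \eqref{kernel} gives
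\[
q(-\theta)\ge\sum c_i\|\phi_i\|_\mu\ge\|q\|_\mu .
\]
This proves the other two inequalities.
\end{proof}

Now let $B$ be the restriction of $A$ to $x^\perp$, so that $\kappa=1/\gamma$. If a vector is a multiple of $x+e$ with $e\perp x$, call $e$ its \emph{tail}. The following lemma reduces both cycles to their linear versions. Its implied constants depend only on $A$, $k$ and, in (b), the chosen sequence.

\begin{lem}\label{local}
For a starting vector with sufficiently small tail $e$, the following hold.
\begin{itemize}
\item[(a)] A Ritz cycle gives the tail $R(e)+O(\|e\|^3)$, and a refined cycle gives $F(e)+O(\|e\|^3)$.
\item[(b)] After any fixed finite sequence of cycles, the tail differs by $o(\|e\|)$ from the result of the corresponding linear cycles, uniformly in the direction of $e$.
\item[(c)] The tail $\tilde e$ after either cycle satisfies $f(\tilde e)\le f(e)/(1+\gamma/2)$.
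\end{itemize}
\end{lem}
\begin{proof}
Here $\mathcal V=\operatorname{span}\{x+e\}+W(e)$. Testing with $x+e$ gives $\theta\le\|e\|^2$ and $\sigma\le2\|e\|$. A unit vector in $W(e)$ has Rayleigh quotient at least $\gamma$ and residual at least $\gamma-\theta$. So neither $y$ nor $u$ lies in $W(e)$, and each has a tail $\tilde e\in e+W(e)$.

For $y$, put $d=\tilde e-R(e)\in W(e)$. Then $d^*BR(e)=0$, and \eqref{opt} gives
\[
\gamma\|d\|^2\le d^*Bd=\theta\,d^*\tilde e\le\theta\|d\|\big(\|R(e)\|+\|d\|\big).
\]
For $u$, put $d=\tilde e-F(e)$. Then $d^*B^2F(e)=0$, and \eqref{opt} gives
\[
\gamma^2\|d\|^2\le d^*B^2\tilde e\le(2\theta+\theta^2+\sigma^2)\|d\|\big(\|F(e)\|+\|d\|\big).
\]
Both $R(e)$ and $F(e)$ are $O(\|e\|)$, so $d=O(\|e\|^3)$ in each case.

For $m$, we have $K\le\|(A-\theta I)y\|^2=O(\|e\|^2)$. The component of $m$ in $x^\perp$ is therefore $O(\|e\|)$, and $y^*m=1$ forces $|x^*m|\ge1/2$. So $m$ has a tail $\tilde e=O(\|e\|)$. With $d=\tilde e-F(e)$ we have $d^*y=O(\|e\|)\|d\|$, and \eqref{opt} gives $\gamma^2\|d\|^2\le d^*B^2\tilde e=O(\|e\|^3)\|d\|$. This proves (a).

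The maps $R$ and $F$ are homogeneous of degree one. They are continuous at a nondegenerate $e$, since $Be,\dots,B^se$ remain independent nearby. If $e$ is degenerate, some $p$ with $p(0)=1$ and $\deg p\le s$ satisfies $p(B)e=0$. Using this $p$ at nearby vectors shows that both minima tend to zero. Thus $R$ and $F$ are continuous everywhere, and uniformly continuous on bounded sets. Dividing all tails by $\|e\|$ and applying (a) repeatedly proves (b).

Part (c) follows from (a) and Lemma \ref{cycle}(a), because every time is at least $1$ and degenerate vectors are mapped to zero.
\end{proof}

\subsection{Comparison of the Ritz value with the refined residual}
The next lemma concerns arbitrary subspaces. It says that if both vectors are kept, then either the Ritz value or the refined residual must improve substantially.

\begin{lem}\label{pair}
Let $\theta,y,u,\sigma$ belong to a subspace $\mathcal V$, with $\theta\le\gamma/2$. Put $\Gamma=\gamma-\theta$. Then
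\begin{equation}\label{temple}
\theta\,\Gamma\le\sigma^2 .
\end{equation}
Suppose also that $\sigma\le\Gamma/6$, and let $\theta',\sigma'$ belong to any subspace $\mathcal V'$ containing $y$, $u$ and $Au$. Then
\begin{equation}\label{product}
\theta'\sigma'^2\le e^{-\sqrt\gamma}\,\theta\sigma^2 .
\end{equation}
\end{lem}
\begin{proof}
Write $C=A-\theta I$ and $\beta=u^*Cu\ge0$. The matrix $A(A-\gamma I)=C^2-(\Gamma-\theta)C-\theta\Gamma I$ is positive semidefinite, and $\Gamma\ge\theta$. Testing it with $u$ proves \eqref{temple}.

Since $0\le\theta'\le\theta$, we may assume $\theta>0$, and then $\sigma>0$. Put $\varepsilon=\sigma/\Gamma\le1/6$. The compression $H$ of $C$ to $\mathcal V$ annihilates $y$. Its other eigenvalues are at least $\Gamma$ by interlacing, and $\|Hu\|\le\sigma$. Together with \eqref{temple}, this gives
\begin{equation}\label{small}
|y^*u|^2\ge1-\varepsilon^2,\qquad \beta\le\varepsilon^2\Gamma,\qquad \theta\le\varepsilon^2\Gamma=\varepsilon\sigma .
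\end{equation}

Let $r=Cu$, $\xi=r^*Cr/\sigma^2$ and $\delta=\theta-\theta'$. By \eqref{opt}, $y^*r=0$ and $y^*Cr=\sigma^2y^*u$. The form $C+\delta I$ is positive semidefinite on $\mathcal V'$. Its determinant on the orthonormal pair $y,\ r/\sigma$ yields
\begin{equation}\label{ritzgain}
\delta(\delta+\xi)\ge\sigma^2|y^*u|^2\ge(1-\varepsilon^2)\theta\,\Gamma .
\end{equation}

Next test the new refined residual with $w=u-r\in\mathcal V'$. The spectrum of $C$ lies in $[-\theta,1]$, where $(1-c)^2\le1-c+2\theta$. Hence
\[
\frac{\|Cw\|^2}{\sigma^2\|w\|^2}\le\frac{1-\xi+2\theta}{1-2\beta}\le1-\xi+2\theta+4\beta .
\]
The last step uses $\xi\ge-\theta$ and $\theta,\beta\le1/36$. Since $\sigma'\le\|Cw\|/\|w\|+\delta$ and $2\sqrt a\le1+a$, it follows from \eqref{small} that
\[
2(\sigma'/\sigma-1)\le-\xi+6\varepsilon^2\Gamma+2\varepsilon\delta/\theta .
\]

Put $z=\delta+\xi$, which is positive by \eqref{ritzgain}. Apply $a\le e^{a-1}$ to $\theta'/\theta$ and $\sigma'/\sigma$, and use $\delta\le\varepsilon^2\Gamma$ and \eqref{ritzgain}. We obtain
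\[
\frac{\theta'\sigma'^2}{\theta\sigma^2}\le\exp\Big(-z-\frac{(1-2\varepsilon)(1-\varepsilon^2)\Gamma}{z}+7\varepsilon^2\Gamma\Big).
\]
By \eqref{small}, $\Gamma\ge36\gamma/37$. So for every $z>0$ the exponent is at most $-2\sqrt{70\gamma/111}+7\gamma/36\le-\sqrt\gamma$.
\end{proof}

\section{The switching schedule}
This section analyzes Definition \ref{schedule} for the linear cycles. Put
\[
G(\kappa)=\exp\Big(\tfrac14\sqrt{\ln\kappa}\Big).
\]
By Lemma \ref{cycle}(a), it suffices to show that the average time of a cycle is large. If it were small, some wide range of step lengths would contribute little to the total time. The shorter steps would then remove a whole band of the spectrum from the residual. A refined run of suitable length would remove the part above that band, and the next Ritz cycle would be forced to take a very long step. The schedule contains enough such runs to give a contradiction.

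\begin{thm}\label{linear}
There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $s\ge1$, and let $B$ be Hermitian with spectrum in $[1/\kappa,1]$. Let $N$ be the least power of two with $N\ge\kappa/G(\kappa)$. Then, from any $e_0$, the linear cycles of stages $1,\dots,N-1$ reduce $f$ to at most half its initial value. Consequently the switching schedule satisfies
\begin{equation}\label{linrate}
f(e_j)\le2\exp\Big(-\frac{G(\kappa)}{12\kappa}\,j\Big)f(e_0)\qquad\text{for all }j\ge0 .
\end{equation}
\end{thm}
\begin{proof}
Write $G=G(\kappa)$ and $\ell=\ln\kappa$. As $\kappa\to\infty$, each fixed positive power of $G$ exceeds every fixed power of $\ell$, while $G=\kappa^{o(1)}$. We use this to absorb constants. None of them depends on $B$, $s$ or $e_0$.

Normalize $f(e_0)=1$, and suppose that $f>1/2$ after stage $N-1$. Then no cycle in these stages starts from a degenerate vector, and throughout them
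\begin{equation}\label{gbounds}
1/(2\kappa)<g\le1 .
\end{equation}
By Lemma \ref{cycle}(a), the times $t_j$ of these cycles satisfy $1+\sum t_j/\kappa<2$. Thus
\begin{equation}\label{budget}
\sum_jt_j<\kappa\le GN .
\end{equation}

\emph{Step 1: a range of step lengths that contributes little.}
Let $L=\lceil3\ln G\rceil$ and $J=\lfloor N/(4L)\rfloor$. For $0\le l\le L$, put
\[
T_l=G^{4l+2},\qquad N_l=N/2+lJ .
\]
Then $N_L<N$ and $T_L\le\kappa^{3/4}G^6$. Let $S_l$ be the sum of all steps $\alpha\le T_l$ taken in stages $1,\dots,N_l$.

The first $N/2$ stages contain at least $N$ steps, each at least $1$. By \eqref{budget}, fewer than $N/G$ of them exceed $T_0$. Hence $S_0\ge N/2$. On the other hand $S_L<GN$, while $(3/2)^L\ge G^{6/5}>2G$. So there is an index $l<L$ with
\begin{equation}\label{flat}
S_{l+1}\le\tfrac32S_l .
\end{equation}
Fix it, and set
\[
T=T_l,\qquad X=TG^{5/4},\qquad \varepsilon=\frac{T}{X^2}=\frac1{TG^{5/2}} .
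\]

\emph{Step 2: a band of the spectrum is removed.}
Consider any iterate between the end of stage $N_l$ and the end of stage $N_{l+1}$. Its measure is $\Pi^2d\nu_0$, where $\Pi(\lambda)$ is the product of $1-\alpha\lambda$ over all steps taken so far. Let $\varepsilon<\lambda\le1/T$, and split the steps into three classes.
\begin{itemize}
\item The steps counted in $S_l$ satisfy $|1-\alpha\lambda|\le e^{-\alpha\lambda}$.
\item The other steps with $\alpha\le T_{l+1}$ satisfy $|1-\alpha\lambda|\le e^{\alpha\lambda}$. By \eqref{flat}, their sum is at most $S_l/2$.
\item The remaining steps satisfy $|1-\alpha\lambda|\le\kappa$. By \eqref{budget}, there are at most $N/(TG^3)$ of them.
\end{itemize}
Therefore
\[
|\Pi(\lambda)|\le\exp\Big(-\frac{\lambda S_l}2+\frac{\ell N}{TG^3}\Big)\le\exp\Big(-\frac{\varepsilon N}4+\frac{\varepsilon N}8\Big).
\]
Since $\varepsilon N\ge\kappa^{1/4}G^{-10}\ge12\ell$, the measure of every such iterate satisfies
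\begin{equation}\label{band}
\nu\big((\varepsilon,1/T]\big)\le\kappa^{-3}.
\end{equation}

\emph{Step 3: a long refined run forces a large time.}
Consider a stage $i$ with $N_l<i\le N_{l+1}$ that has $n\ge8\ell T$ refined cycles. We claim that its total time exceeds $X$. We may assume that its refined cycles have total time at most $X$.

Index the iterates of the refined run by $j=0,\dots,n$. Let $g_j,h_j$ be the corresponding values of $g,h$, and let $w_j$ be the mass of $\nu$ on $[0,\varepsilon]$. We have $\varepsilon X=G^{-5/4}\le1/4$. So on $[0,\varepsilon]$ all factors $1-\alpha\lambda$ of the run lie in $[0,1]$, and their product is at least $1-\varepsilon X$. It follows that $w_j$ is nonincreasing, that $w_0\le2w_n\le2g_n$, and that
\begin{equation}\label{low}
w_0-w_n\le2\varepsilon Xw_0\le4\varepsilon Xg_n .
\end{equation}

By \eqref{band}, the mass above $1/T$ is at least $E_j=g_j-w_0-\kappa^{-3}$. Lemma \ref{cycle}(c) gives
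\[
E_j-E_{j+1}=g_j-g_{j+1}\ge h_j\ge E_j/T .
\]
Put $d=\lceil n/2\rceil$. Since $E_0\le1$, we obtain $E_d\le e^{-d/T}\le\kappa^{-3}$. Now \eqref{low} and \eqref{gbounds} give
\[
g_d-g_n\le w_0-w_n+2\kappa^{-3}\le\big(4\varepsilon X+4\kappa^{-2}\big)g_n .
\]
By Lemma \ref{cycle}(c), the decrements $g_j-g_{j+1}$ are nonincreasing. Each is at least the decrement of one further refined cycle, which is at least $h_n$. As $n-d\ge8T$,
\[
\frac{h_n}{g_n}\le\frac{g_d-g_n}{(n-d)g_n}\le\frac1{2X}+\frac1{2T\kappa^2}<\frac1X .
\]
By Lemma \ref{cycle}(b), the Ritz cycle that ends the stage has time greater than $X$. This proves the claim.

\emph{Step 4: there are too many such stages.}
Let $b$ be the least index with $n_b\ge8\ell T$. Then $b\ge1$ and $n_b\le2n_{b-1}<16\ell T$. From $2^b\le(b+1)^2n_b$ we get $b=O(\ell)$ and $2^b=O(\ell^3T)$. The number of $i\in(N_l,N_{l+1}]$ with $b(i)=b$ is at least
\[
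\Big\lfloor\frac J{2^{b+1}}\Big\rfloor\ge\frac N{TG^{1/4}} .
\]
Here we used $L=O(\ell)$ and $N/T\ge\kappa^{1/4}G^{-7}$. By Step 3, these stages have total time greater than $GN$. This contradicts \eqref{budget} and proves the first assertion.

Finally, $b(qN+i)=b(i)$ for $q\ge0$ and $1\le i<N$, and no cycle increases $f$. So each successive group of $N$ stages at least halves $f$. By \eqref{count}, at least $\lfloor j/(4N)\rfloor$ groups are complete after $j$ cycles. Since $N<2\kappa/G$ and $(\ln2)/8>1/12$, the bound \eqref{linrate} follows.
\end{proof}

The next example shows that the longer runs cannot simply be omitted.

\begin{eg}\label{alt}\rm
Let $s=1$, and let $B$ have eigenvalues $\mu_0=1/\kappa$, $\mu_1=(1+\mu_0)/2$ and $\mu_2=1$. Let $z_1<z_2$ be the zeros of the quadratic Chebyshev polynomial of $[\mu_0,1]$. Give $\mu_i$ the mass $c_i/|\mu_i-z_1|$, where $c_1=\mu_2-\mu_0$, $c_2=\mu_0+\mu_1$ and $c_0=c_1+c_2$. Then
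\[
\int(\lambda-z_1)\,d\nu=0,\qquad\int\lambda(\lambda-z_2)(\lambda-z_1)^2\,d\nu=0 .
\]
So a Ritz cycle followed by a refined cycle applies that Chebyshev polynomial, normalized at zero. Its modulus is the same at all three eigenvalues, and the pattern repeats forever. Strict alternation therefore has rate $O(1/\kappa)$ on this example.
\end{eg}

\section{Main results}
We first show that neither projection is fast on its own. The mechanism is the one known for restarted linear solvers \cite{forsythe,vl}.

\begin{thm}\label{alone}
For every $k\ge2$ and $0<\gamma\le1/2$, there is a real symmetric matrix of order $k+1$ with relative gap $\gamma$ for which the following holds. For the method using only Ritz cycles, and likewise for the method using only refined cycles, there is a nonempty open set of starts with
\[
\liminf_{j\to\infty}\big(\rho(v_j)-\lambda_1\big)^{1/j}\ge\exp\big(-9(k-1)^2\gamma\big).
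\]
\end{thm}
\begin{proof}
Let $A=\operatorname{diag}(0,\mu_0,\dots,\mu_s)$, where $\gamma=\mu_0<\dots<\mu_s=1$ are the extremal points of the Chebyshev polynomial of degree $s$ on $[\gamma,1]$. Let $L_i$ be the Lagrange polynomials of these points, and put $c_i=|L_i(0)|=(-1)^iL_i(0)$. Interpolating the Chebyshev polynomial gives
\[
\Lambda:=\sum_ic_i=\cosh\big(2s\operatorname{artanh}\sqrt\gamma\big)\le\exp\Big(\frac{2s^2\gamma}{1-\gamma}\Big)\le e^{4s^2\gamma}.
\]
If $p(0)=1$ and $\deg p\le s$, then $1=\sum L_i(0)p(\mu_i)$. By the Cauchy--Schwarz inequality,
\[
\sum c_i|p(\mu_i)|^2\ge\Lambda^{-2}\sum c_i .
\]

Let $\|e\|_*^2$ denote $f(e)$ for the Ritz method and $g(e)$ for the refined method. Choose a direction in $x^\perp$ whose eigencomponents contribute to $\|e\|_*^2$ in proportion to the $c_i$. In that direction, one linear cycle multiplies $\|e\|_*$ by at least $e^{-4s^2\gamma}$.

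Let $e_j$ be the tails of the actual iteration. Put $\omega_j=\|e_j\|_*$ and $q_j=\omega_{j+1}/\omega_j$. For small $e_0$, Lemma \ref{local} gives $\sum_j\omega_j^2=O(\omega_0^2)$ and
\[
e_{j+1}=p_j(B)e_j+O(\omega_j^3),
\]
where $p_j$ is the polynomial of the linear cycle. In the degenerate case we take the minimal polynomial of $e_j$, normalized at zero. All zeros of $p_j$ lie in $[\gamma,1]$, so the matrices $p_j(B)$ are uniformly bounded.

The vector $p_j(B)e_j$ is $*$-orthogonal to $W(e_j)$, which contains $(p_{j+1}-p_j)(B)e_j$. Hence
\[
\|p_j(B)e_j\|_*^2=\big\langle p_{j+1}(B)p_j(B)e_j,\;e_j\big\rangle_* .
\]
It follows that $\omega_{j+1}^2\le\omega_{j+2}\,\omega_j+O(\omega_j^4)$, that is, $q_{j+1}\ge q_j-O(\omega_j^2/q_j)$.

If $e_0$ is small and its direction is close to the chosen one, then $q_0\ge e^{-17s^2\gamma/4}$. The total loss in the last recursion is $O(\omega_0^2)$, so for small $e_0$ induction gives $q_j\ge e^{-9s^2\gamma/2}$ for all $j$. The theorem follows because $\rho(v_j)=f(e_j)/(1+\|e_j\|^2)$ is comparable to $\omega_j^2$.
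\end{proof}

The following theorem is the main result. Its constant $\gamma_0$ does not depend on $k$, on the order of $A$, or on the distribution of the eigenvalues.

\begin{thm}\label{switch}
Let $A$ be Hermitian with a simple smallest eigenvalue, and let $k\ge2$. From every unit vector $v_0$ with $x^*v_0\ne0$, the restarted Lanczos method with the switching schedule converges in direction to $x$. There is an absolute constant $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, then
\[
\limsup_{j\to\infty}\big(\rho(v_j)-\lambda_1\big)^{1/j}\le e^{-r},\qquad r=\frac\gamma{12}\exp\Big(\frac14\sqrt{\ln\frac1\gamma}\Big).
\]
For such $\gamma$ there is also a neighborhood of $x$, depending on $A$ and $k$, from which
\[
\rho(v_j)-\lambda_1\le3e^{-rj}\big(\rho(v_0)-\lambda_1\big)\qquad\text{for all }j\ge0 .
\]
\end{thm}
\begin{proof}
By Lemma \ref{angle}, $|x^*v_j|$ is nondecreasing, and each Ritz cycle multiplies it by at least $1+\theta$. It is positive and bounded by $1$, so $\theta\to0$ along the Ritz cycles. A Ritz vector satisfies $\gamma(1-|x^*y|^2)\le\theta$. Hence $|x^*v_j|\to1$.

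Put $\gamma_0=1/\kappa_0$, let $\gamma\le\gamma_0$, and take $N$ from Theorem \ref{linear} with $\kappa=1/\gamma$. Apply Lemma \ref{local}(b) to the fixed sequence of cycles in stages $1,\dots,N-1$. Since $1/2<e^{-2/3}$, there is $\eta>0$ such that these stages multiply $f$ by at most $e^{-2/3}$ whenever the starting tail has $f\le\eta$. By Lemma \ref{local}(c), we may also assume that no cycle increases $f$ in this region.

Once the iteration is in this region, every subsequent group of stages $qN+1,\dots,(q+1)N$ multiplies $f$ by at most $e^{-2/3}$. By \eqref{count}, after $j$ cycles more than $j\gamma G(1/\gamma)/8-1$ groups are complete. Since $\rho(v_j)\le f(e_j)$, this proves the asymptotic bound.

If $f(e_0)\le\eta$, the same argument gives $f(e_j)\le e^{2/3}e^{-rj}f(e_0)$ for all $j$. When also $\|e_0\|^2\le1/2$, we have $f(e_0)\le\frac32\rho(v_0)$, and the last bound follows.
\end{proof}

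If two vectors may be kept, the square root rate is recovered and no schedule is needed.

\begin{thm}\label{both}
Let $A$ be Hermitian with $\Delta=\lambda_2-\lambda_1>0$. Let $\theta_j,y_j,u_j,\sigma_j$ belong to any sequence of subspaces satisfying
\begin{equation}\label{keep}
y_j,\ u_j,\ Au_j\in\mathcal V_{j+1}.
\end{equation}
If $\theta_0-\lambda_1\le\Delta/2$ and $\sigma_0\le\Delta/8$, then
\[
\theta_j-\lambda_1\le\frac{2\sigma_0^2}{\Delta}\exp\Big(-\frac{j\sqrt\gamma}2\Big)\qquad\text{for all }j\ge0 .
\]
\end{thm}
\begin{proof}
After normalization, $\Delta=\gamma$. By \eqref{temple}, $\theta_0\le2\sigma_0^2/\gamma\le\gamma/32$. Condition \eqref{keep} gives $\theta_{j+1}\le\theta_j$ and $\sigma_{j+1}\le\sigma_j+\theta_j-\theta_{j+1}$. Hence
\[
\sigma_j\le\sigma_0+\theta_0\le5\gamma/32<(\gamma-\theta_j)/6 .
\]
So Lemma \ref{pair} applies at every step. By \eqref{temple} and \eqref{product},
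\[
\frac\gamma2\,\theta_j^2\le\theta_j\sigma_j^2\le e^{-j\sqrt\gamma}\,\theta_0\sigma_0^2\le\frac{2\sigma_0^4}\gamma\,e^{-j\sqrt\gamma}.\qedhere
\]
\end{proof}

\section{Implementation details}
Both kinds of cycle use the same Lanczos relation $AV_k=V_{k+1}\overline T_k$, so they need the same products with $A$. The refined vector comes from the smallest singular value of the $(k+1)\times k$ matrix $\overline T_k-\theta\overline I$, and the vector $m$ from a least squares problem with that matrix. The switching schedule adds only integer counters.

For Theorem \ref{both}, store an orthonormal basis $V$ together with $AV$. Each step appends the refined residual, orthogonalized against $V$, at the cost of one product with $A$. Before any step, the basis may be compressed to any subspace containing $y$ and $u$. Dimension three is enough. Other directions, such as Jacobi--Davidson corrections, can be added without invalidating the bound.

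No numerical experiments are reported. The constants have not been optimized, and the proof gives a very small $\gamma_0$. Theorem \ref{switch} is therefore a statement about orders of growth, not a prediction for a particular computation.

\section{Conclusions}
For a simple smallest eigenvalue of a Hermitian matrix, the Ritz and refined restarts are slow separately and faster together. A fixed choice between them improves the worst-case rate by a factor that is unbounded as $\gamma\to0$. Keeping both gives, near convergence, a rate of the same order as the bound for the unrestarted Lanczos method.

The closest earlier eigensolver is that of Baglama, Bella and Picucci \cite{bbp}, who combine Ritz restarts with iteratively refined vectors and report gains in experiments. For linear systems and $s=1$, our two cycles are the steepest descent and minimal gradient steps. Dai and Yuan \cite{dy} proposed alternating them, and proved linear convergence in general and superlinear convergence in dimension two. Other rules for breaking the zigzag of these methods appear in \cite{ckrs,zgd}. Example \ref{alt} shows that strict alternation can still need order $\kappa$ iterations. To our knowledge, Theorem \ref{linear} is the first dimension-independent $o(\kappa)$ bound for a method that uses only these two steps. The limiting behavior of a single repeated cycle is the subject of Forsythe's conjecture \cite{forsythe}, recently resolved in \cite{cst}.

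Acceleration by other means is well known. Chebyshev and Leja shifts \cite{crs,saad}, and the long step schedules of \cite{ap,gsw}, prescribe the steps from spectral or smoothness information, and they can give larger gains than Theorem \ref{switch}. The dyadic pattern of Definition \ref{schedule} is borrowed from the latter schedules. Here, however, the pattern only selects a projection, and the projections produce the long steps themselves.

Theorem \ref{both} is related to methods that retain a previous iterate \cite{knyazev,ss}, and to the provably accelerated eigensolver of \cite{scb}. It needs no parameters and holds for every sequence of subspaces satisfying \eqref{keep}. It was suggested by the classical fact that conjugate gradient directions are multiples of minimal residuals. The balancing of two kinds of progress in Lemma \ref{pair} is similar in spirit to linear coupling \cite{ao}.

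We have not proved that switching alone can gain a power of $1/\gamma$. That question, and the non-Hermitian case, are left open.

\end{document}
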